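\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Rbar}{\overline{R}}
\newcommand{\ldim}{\dim_{P_\Pi}}

\begin{document}
\title{A Cauchy--Schwarz Proof of Baxter's Theorem on Bias Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper a short proof is given of the main theorem in Baxter's Bayesian
model of bias learning. The theorem says that, over $n$ tasks, ignorance of the
true prior costs about $\frac d2\log n$ in extra information, where $d$ is the
local metric dimension of the hyper-prior at the true prior. The difficult half
is the lower bound. It is shown to follow from one application of the
Cauchy--Schwarz inequality to the set of priors at which it fails. The
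hypotheses are unchanged, and the conclusion is obtained almost everywhere as
well as in measure. An example shows that the exceptional null set cannot be
removed.
\end{abstract}

\section{Introduction}
In the Bayesian model of bias learning \cite{Bax96,Bax97}, related tasks are
drawn independently from an {\em objective} prior $\pi^*$. The learner is given
a family $\Pi$ containing $\pi^*$, and a {\em hyper-prior} $P_\Pi$ on that
family. Each task reveals something about $\pi^*$, and so makes the next task
cheaper to learn.

The central result of \cite{Bax96} (theorem 1 there, restated per task as
theorem 2) measures this saving. Outside a set of priors whose measure tends to
zero, the information needed per task to learn $n$ tasks is
\begin{equation}
\label{intro}
\Rbar_{n,\pi^*} = H + \frac d2\,\frac{\log n}{n}
+ o\left(\frac{\log n}{n}\right).
\end{equation}
Here $H$ is the entropy of the true prior and $d$ is the local dimension of
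$P_\Pi$ at $\pi^*$ in the Hellinger metric. Neither a smooth parameterisation
nor a bound on covering numbers is assumed.

The original proof is indirect. It imports the mutual information bounds of
Haussler and Opper \cite{HO95}, finds the asymptotics of the Laplace transforms
that appear in them, and then works back from an average over $\pi^*$ to
individual priors, using Fatou's lemma and two arguments by contradiction.

In this paper the set of priors violating the lower bound is estimated
directly. Regard the square root of a density on $n$ tasks as a unit vector. If
a prior is cheap for the learner, its vector is correlated with the vector of
the learner's mixture. Priors much further apart than $1/\sqrt n$ have almost
orthogonal vectors. One unit vector cannot be correlated with many almost
orthogonal ones, so few priors are cheap. Beyond basic integration theory, the
whole proof needs only the inequalities of Jensen and Cauchy--Schwarz and the
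Borel--Cantelli lemma.

Section \ref{modelsec} recalls the model and compares the argument with earlier
ones. The results are stated in section \ref{results}, together with an example
of an exceptional prior. The proof is in section \ref{proofsec}, and relies on
the preceding sections for definitions only.

\subsection{Notation}
The notation follows \cite{Bax96}. The set of tasks is $\Theta$, and each
$\pi\in\Pi$ indexes a probability measure $P_{\Theta|\pi}$ on $\Theta$. These
measures have densities $p(\theta|\pi)$ with respect to a common
$\sigma$-finite measure, written $d\theta$. As usual when forming mixtures, the
densities are taken jointly measurable in $(\theta,\pi)$. All the sets and
functions below are then measurable by Tonelli's theorem. Expectation over $n$
independent tasks drawn from $P_{\Theta|\pi}$ is written $\E_{\Theta^n|\pi}$,
and $D_K$ is the Kullback--Leibler divergence. Logarithms are natural.

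\section{The Model}
\label{modelsec}
A sequence of tasks $\theta^n=(\theta_1,\dots,\theta_n)$ has distribution
$P_{\Theta^n|\pi}$ when the prior is $\pi$, whereas the learner assigns it the
mixture distribution $P_{\Theta^n}$. The two densities are
$$
p(\theta^n|\pi)=\prod_{i=1}^n p(\theta_i|\pi),\qquad
p(\theta^n)=\int_\Pi p(\theta^n|\pi)\,dP_\Pi(\pi).
$$
The expected extra cost of coding with the mixture is
$$
D_n(\pi) := D_K(P_{\Theta^n|\pi}\|P_{\Theta^n})
=\E_{\Theta^n|\pi}\log\frac{p(\theta^n|\pi)}{p(\theta^n)}.
$$
The information per task is
$\Rbar_{n,\pi}=-\frac1n\E_{\Theta^n|\pi}\log p(\theta^n)$. Whenever
$\Rbar_{n,\pi}$ is discussed, the entropy
$H(P_{\Theta|\pi})=-\E_{\Theta|\pi}\log p(\theta|\pi)$ is understood to be
finite, so that
\begin{equation}
\label{rec}
\Rbar_{n,\pi}=H(P_{\Theta|\pi})+\frac{D_n(\pi)}{n}.
\end{equation}
Thus \eqref{intro} is a statement about the growth of $D_n$.

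\subsection{Relationship to existing techniques}
The upper bound on $D_n$ is easy. It comes from restricting the mixture to a
small ball, an argument due to Barron \cite{Barron87} that is repeated here as
lemma \ref{upper}.

For the lower bound the closest work is that of Haussler and Opper
\cite{HO95,HO97} (see also the appendix of \cite{BBG}). The journal paper
\cite{HO97} contains a form of their bound valid for individual parameters
outside a set of small measure. Combining it with the Laplace transform lemma
of \cite{Bax96} is the shortest earlier route to \eqref{intro} that I know of.
That route introduces a second mixture, in which the likelihood ratios are
raised to a fractional power. It controls the quotient of the two mixtures
under the joint law of $(\pi,\theta^n)$, and deduces a tail bound for the
conditional expectation of the logarithm of this quotient. It then passes to a
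Laplace transform, whose asymptotics must be found. Lemma \ref{lower} below
replaces this whole sequence by the single chain of inequalities \eqref{key}.
What is retained from their method is the product formula for the Hellinger
affinity, and the splitting of an integral between a ball and its complement.
Almost everywhere convergence could also be extracted from their bound, so the
contribution claimed here is the simpler proof.

The remaining ingredients are also classical. Estimating the measure of the set
of sources on which a code does too well is the approach of Rissanen's converse
theorem \cite{Ris86} and its descendants (see {\em e.g.}\ \cite{BH,FM96,MF95}).
Restricting the prior to that set is a device of Merhav and Feder \cite{MF95}.
Summing almost orthogonal vectors before applying Cauchy--Schwarz is the
Hal\'asz--Montgomery method of number theory \cite{Mont}, and the same
computation underlies Sibson's information of order $1/2$ \cite{Sibson}. No
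result from any of these papers is assumed below.

\section{Learning Many Tasks}
\label{results}
Two definitions from \cite{Bax96} are needed to state the theorem.

\begin{defn}
For $\pi,\pi'\in\Pi$ put
\begin{align*}
\Delta_H(\pi,\pi')&=\int_\Theta
\left(\sqrt{p(\theta|\pi)}-\sqrt{p(\theta|\pi')}\right)^2d\theta,\\
\Delta_K(\pi,\pi')&=D_K(P_{\Theta|\pi}\|P_{\Theta|\pi'}),
\end{align*}
and $B_\ep(\pi)=\{\pi'\colon\Delta_H(\pi,\pi')\le\ep^2\}$. The {\em local
metric dimension} at $\pi$ is the limit, if there is one,
$$
\ldim(\pi)=\lim_{\ep\to0}\frac{-\log P_\Pi(B_\ep(\pi))}{\log(1/\ep)}.
$$
\end{defn}

\begin{defn}
For real functions $f_n,g_n$ on $\Pi$ and numbers $c_n>0$, write
$f_n\doteq g_n+o(c_n)$ if there are numbers $\ep_n\to0$, independent of $\pi$,
such that
$$
P_\Pi\{\pi\colon|f_n(\pi)-g_n(\pi)|\le\ep_nc_n\}\to1.
$$
\end{defn}

\begin{thm}
\label{main}
Suppose that $\ldim$ exists at every point of $\Pi$, and that
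$\Delta_K\le\alpha\Delta_H$ on $\Pi\times\Pi$ for some $0<\alpha<\infty$. Then
\begin{equation}
\label{ae}
\lim_{n\to\infty}\frac{D_n(\pi^*)}{\log n}=\frac{\ldim(\pi^*)}{2}
\qquad\text{for $P_\Pi$-almost every $\pi^*$.}
\end{equation}
Consequently
\begin{equation}
\label{meas}
\frac{D_K(P_{\Theta^n|\pi^*}\|P_{\Theta^n})}{\log n}
\doteq\frac{\ldim(\pi^*)}{2}+o(1).
\end{equation}
\end{thm}
\begin{proof}
This is given in section \ref{proofsec}.
\end{proof}

Equation \eqref{meas} is theorem 1 of \cite{Bax96}. As there, it concerns
real-valued functions, but the dimension need not be bounded or integrable. In
\eqref{ae} the dimension may even take the value $+\infty$. It is pointed out
in \cite{Bax96} that the exceptional set in \eqref{meas} is allowed to move
with $n$. Equation \eqref{ae} gives convergence off one fixed null set.

\begin{thm}
\label{pertask}
With the hypotheses of theorem \ref{main},
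$$
\Rbar_{n,\pi^*}\doteq H(P_{\Theta|\pi^*})
+\frac{\ldim(\pi^*)}{2}\,\frac{\log n}{n}+o\left(\frac{\log n}{n}\right).
$$
For almost every fixed $\pi^*$ the expansion also holds in the ordinary sense.
\end{thm}
\begin{proof}
Substitute \eqref{meas} and \eqref{ae} into \eqref{rec}.
\end{proof}

\subsection{Example: an exceptional prior}
The hypotheses do not force \eqref{ae} to hold at every $\pi^*$, because
distant priors can jointly imitate the true one. The following construction is
in the style of Barron's example of an inconsistent posterior (see \cite{BSW}).
It plays no part in the proof of theorem \ref{main}.

Take $\Theta=[0,1]$ with Lebesgue measure, and let $\Pi$ consist of the
following densities.
\begin{itemize}
\item The uniform density $\pi^*$, with hyper-prior mass zero.
\item For each $j\ge2$, the density $g_j$ equal to $1+2^{-j}$ on the left half
of $\Theta$ and $1-2^{-j}$ on the right half, with mass $2^{-j}$.
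\item For each $k\ge1$, a finite family $\Pi_k$ whose members share the mass
$1/(2k(k+1))$ equally. Cut $\Theta$ into $2^k$ equal intervals. A member of
$\Pi_k$ selects the left or right half of each interval, and equals $3/2$ on
the selected halves and $1/2$ elsewhere.
\end{itemize}
Any two of these densities satisfy $f/g\le3$, so
$$
\Delta_K(f,g)\le\int\frac{(f-g)^2}{g}\,d\theta\le(1+\sqrt3)^2\Delta_H(f,g).
$$
Every prior other than $\pi^*$ has positive mass, and hence dimension $0$. The
members of all the $\Pi_k$ lie at the same positive Hellinger distance from
$\pi^*$, while $g_j$ lies at a distance between $2^{-j}/3$ and $2^{-j}$. Thus
$\ep\le P_\Pi(B_\ep(\pi^*))\le6\ep$ for small $\ep$. So $\ldim(\pi^*)=1$, and
the hypotheses of theorem \ref{main} hold.

Given $n\ge2$, let $k=\lceil3\log_2n\rceil$. The average of $p(\theta^n|\pi)$
over $\pi\in\Pi_k$ is always at least $2^{-n}$. It equals $1$ unless two of the
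$\theta_i$ fall in the same interval, an event of probability at most
$n^22^{-k}\le1/n$ under $\pi^*$. Therefore
$$
D_n(\pi^*)\le\log(2k(k+1))+\log2=O(\log\log n),
$$
and $D_n(\pi^*)/\log n$ tends to $0$, although $\ldim(\pi^*)/2=1/2$.

\section{Conclusion}
The cost of not knowing the true prior has been derived from two elementary
estimates, each involving the mass of one Hellinger ball of radius about
$1/\sqrt n$. The lower estimate uses neither the comparison between $\Delta_K$
and $\Delta_H$ nor the form of the learner's distribution. Lemma \ref{lower}
therefore remains true when the mixture is replaced by any other density on
$\Theta^n$.

\section{Proof of theorem \ref{main}}
\label{proofsec}
The first lemma gives the upper bound.

\begin{lem}
\label{upper}
For every $n\ge1$ and $\pi\in\Pi$,
$$
D_n(\pi)\le\alpha-\log P_\Pi(B_{1/\sqrt n}(\pi)).
$$
\end{lem}
\begin{proof}
Let $B=B_{1/\sqrt n}(\pi)$. We may assume $P_\Pi(B)>0$. Write $\E_B$ for
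expectation over $\pi'$ drawn from $P_\Pi$ conditioned on $B$. Since
$p(\theta^n)\ge P_\Pi(B)\,\E_B\,p(\theta^n|\pi')$, Jensen's inequality gives
$$
D_n(\pi)+\log P_\Pi(B)
\le\E_{\Theta^n|\pi}\E_B\log\frac{p(\theta^n|\pi)}{p(\theta^n|\pi')}
=n\,\E_B\Delta_K(\pi,\pi').
$$
(Fubini's theorem applies because the negative part of the logarithm is at most
$p(\theta^n|\pi')/p(\theta^n|\pi)$, which has mean at most $1$.) On $B$ we have
$\Delta_K(\pi,\pi')\le\alpha\Delta_H(\pi,\pi')\le\alpha/n$.
\end{proof}

The second lemma says that few priors have both a small cost and a ball of
small mass.

\begin{lem}
\label{lower}
For $0<a<b$ and $n\ge2$, put $r_n=\sqrt{2b(\log n)/n}$ and
$$
S_n(a,b)=\left\{\pi\colon D_n(\pi)\le a\log n\ \text{ and }\
P_\Pi(B_{r_n}(\pi))\le n^{-b}\right\}.
$$
Then $P_\Pi(S_n(a,b))\le2n^{a-b}$.
\end{lem}
\begin{proof}
Write $S=S_n(a,b)$. The functions $u_\pi=\sqrt{p(\theta^n|\pi)}$ and
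$u=\sqrt{p(\theta^n)}$ are nonnegative unit vectors in $L^2(d\theta^n)$. Fix
$\pi\in S$. By Jensen's inequality,
\begin{equation}
\label{corr}
\langle u_\pi,u\rangle
=\E_{\Theta^n|\pi}\sqrt{\frac{p(\theta^n)}{p(\theta^n|\pi)}}
\ge e^{-D_n(\pi)/2}\ge n^{-a/2}.
\end{equation}
By independence,
$\langle u_\pi,u_{\pi'}\rangle=(1-\frac12\Delta_H(\pi,\pi'))^n$. This is at
most $1$ for $\pi'\in B_{r_n}(\pi)$, and at most $e^{-nr_n^2/2}=n^{-b}$ for all
other $\pi'$. Hence
\begin{equation}
\label{orth}
\int_S\langle u_\pi,u_{\pi'}\rangle\,dP_\Pi(\pi')\le2n^{-b}.
\end{equation}
Now let $F=\int_Su_\pi\,dP_\Pi(\pi)$. Integrating \eqref{corr} and \eqref{orth}
over $\pi\in S$ (all integrands are nonnegative), and joining the results by
Cauchy--Schwarz, we get
\begin{equation}
\label{key}
n^{-a}P_\Pi(S)^2\le\langle F,u\rangle^2\le\langle F,F\rangle
\le2n^{-b}P_\Pi(S).
\end{equation}
So $P_\Pi(S)\le2n^{a-b}$.
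\end{proof}

It remains to take limits. By lemma \ref{upper},
$\limsup_nD_n(\pi)/\log n\le\ldim(\pi)/2$ for every $\pi$. So if \eqref{ae}
fails at $\pi$, there are positive rationals $a,b$ with
$$
\liminf_{n\to\infty}\frac{D_n(\pi)}{\log n}<a<b<\frac{\ldim(\pi)}{2}.
$$
Passing to marginals cannot increase Kullback--Leibler divergence (this is
Jensen's inequality again; see {\em e.g.}\ \cite{CT}), so $D_n(\pi)$ is
nondecreasing in $n$. Rounding $n$ down to a power of $2$ changes $\log n$ by
less than $\log2$. It follows that $D_n(\pi)\le a\log n$ for infinitely many
$n$ of the form $2^k$. Also $\log(1/r_n)\sim\frac12\log n$, so
$P_\Pi(B_{r_n}(\pi))\le n^{-b}$ for all large $n$. Thus $\pi\in S_{2^k}(a,b)$
for infinitely many $k$. But lemma \ref{lower} gives
$$
\sum_{k\ge1}P_\Pi(S_{2^k}(a,b))\le2\sum_{k\ge1}2^{-k(b-a)}<\infty,
$$
so by Borel--Cantelli such $\pi$ form a null set. There are only countably many
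pairs $(a,b)$, and \eqref{ae} is proved.

Equation \eqref{meas} is the usual passage to convergence in measure. Put
$X_n=|D_n/\log n-\ldim/2|$ and $\ep_n=(\int\min(1,X_n)\,dP_\Pi)^{1/2}$. Then
$\ep_n\to0$ by \eqref{ae} and bounded convergence, and
$P_\Pi\{X_n>\ep_n\}\le\ep_n$ by Markov's inequality. \hfill$\Box$

\end{document}
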